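# Posterior Agreement of Label-Blind Algorithms for Bisection and Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior agreement scores an algorithm by the probability that it returns the same solution on two noisy copies of an instance. Usually this score is maximized over the temperature of a Gibbs posterior. We maximize it over all *label-blind* algorithms, whose behavior does not depend on how the vertices are numbered, and ask whether a Gibbs posterior is the best of them. For Gaussian weights we answer this question for the four problems considered by Buhmann, Dumazert, Gronskiy and Szpankowski (2018).

For the Quadratic Assignment Problem, with its two matrices reproduced with correlations $\rho$ and $\tau$, no label-blind algorithm scores more than $\rho\tau\log n!$. A Gibbs posterior attains this bound asymptotically, although algorithms that read the labels reach $\max(\rho,\tau)\log n!$. Gibbs posteriors are also optimal for Lawler's problem and for Minimum Bisection with sides of size $d=o(n)$. When $d$ is proportional to $n$, two gaps of order $n$ open at every noise level. An explicit label-blind algorithm beats the best Gibbs posterior at exactly the same expected cost, and no label-blind algorithm matches those that read the labels.

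*Keywords:* Posterior agreement, Gibbs distribution, Equivariance, Hypercontractivity, Logarithmic Sobolev inequality, Minimum Bisection, Quadratic Assignment

## 1. Introduction

### 1.1. Overview

A solution computed from noisy data should have a good chance of reappearing when the data are measured again. Buhmann (2010) turned this requirement into a validation criterion, now called posterior agreement. It has since been used to compare algorithms (Gronskiy and Buhmann, 2014) and classifiers (Carvalho et al., 2025).

Buhmann et al. (2018) computed the expected log-posterior agreement of Gibbs posteriors for the sparse Minimum Bisection Problem and for Lawler's Quadratic Assignment Problem. Both have the free energy of the Random Energy Model (REM) of Derrida (1981). Dense bisection and the ordinary Quadratic Assignment Problem were treated there by upper bounds and simulations.

In that work the Gibbs form is supplied by the maximum entropy principle, and agreement only selects the temperature. Would agreement still select a Gibbs posterior if it could choose the whole algorithm?

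The competitors must be restricted, since an algorithm that always returns the same solution agrees with itself perfectly. Such an algorithm relies on the numbering of the vertices, which is no part of the optimization problem. We therefore admit exactly the algorithms that ignore the numbering. They include Gibbs sampling and exact minimization, as well as spectral methods, message passing and local search with symmetric initialization and tie-breaking. We place no limit on running time.

Without symmetry, the question belongs to the theory of common randomness, where hypercontractivity gives upper bounds and codes attain them (Bogdanov and Mossel, 2011; Guruswami and Radhakrishnan, 2016). Those codes refer to individual coordinates by name. To our knowledge, the agreement achievable without names has not been studied.

### 1.2. Notation and setting

An instance is a vector $x\in\mathbb R^{\mathcal S}$ of weights. The solution set $\mathcal C$ has $m$ elements, and $R(c,x)$ is the cost of solution $c$. A finite group $G$ of relabellings permutes $\mathcal S$, acts transitively on $\mathcal C$, and satisfies $R(gc,gx)=R(c,x)$.

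An *algorithm* is a measurable map from instances $x$ to distributions $p(\cdot|x)$ on $\mathcal C$. The Gibbs posterior at inverse temperature $\beta\ge0$ is $p_\beta(c|x)\propto e^{-\beta R(c,x)}$.

Logarithms are natural. We write $\mathbb H$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. The standard Gaussian measure in any dimension is $\gamma$. For a probability measure $\nu=f\gamma$ we put
$$D(\nu)=\int f\log f\,d\gamma,\qquad J(\nu)=\int|\nabla\log f|^2\,d\nu .$$
The Gaussian logarithmic Sobolev inequality states that the *deficit* $J(\nu)-2D(\nu)$ is nonnegative (see Bakry et al., 2014).

### 1.3. Label-blind algorithms and their capacity

**Definition 1.** The *agreement* of an algorithm $p$ on random instances $X',X''$ is
$$A(p)=\mathbb E\log\Big(m\sum_{c\in\mathcal C}p(c|X')\,p(c|X'')\Big).\tag{1}$$

**Definition 2.** An algorithm is *label-blind* if $p(gc|gx)=p(c|x)$ for all $g,c,x$. It is *balanced* if $\mathbb E\,p(c|X')=1/m$ for all $c$.

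Gibbs posteriors are label-blind. When the law of the instance is $G$-invariant, label-blind algorithms are balanced. A balanced algorithm may read the labels, but it may not favor any solution in advance.

**Definition 3.** The capacities $\mathcal I_{\rm Gibbs}\le\mathcal I_{\rm blind}\le\mathcal I_{\rm bal}$ are the suprema of $A(p)$ over Gibbs posteriors, label-blind algorithms and balanced algorithms, respectively.

The first is the generalization capacity studied by Buhmann et al. (2018).

### 1.4. Contributions and structure of this paper

We make two contributions. (i) We determine the label-blind capacity of quadratic assignment, by means of a hypercontractive inequality for mutual information in which correlations multiply. (ii) We prove that the three capacities of dense bisection all differ at leading order.

Section 2 describes the problems and states the results. Sections 3, 4 and 5 prove Theorems 2, 3 and 4. Section 6 lists what remains open, and Appendix A contains the REM computations that we need.

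## 2. Main Results

### 2.1. Bisection and assignment problems

*Minimum Bisection Problem (MBP).* The weights sit on the edges of the complete graph on $n$ vertices. A solution is an ordered pair of disjoint vertex sets of size $d$, called its sides, where $1\le d\le n/2$. Its cost is the total weight of the $d^2$ edges between the sides. Here $m=\binom nd\binom{n-d}d$ and $G=\mathbf S_n$. We call the problem *sparse* if $d=o(n)$ and *dense* if $d\ge\delta n$ for a fixed $\delta>0$.

*Quadratic Assignment Problem (QAP).* An instance consists of two $n\times n$ matrices $V$ and $H$. The cost of a permutation $\pi$ is $\sum_{i,j}V_{ij}H_{\pi(i)\pi(j)}$, and $m=n!$. The two index sets can be renumbered separately, so $G=\mathbf S_n\times\mathbf S_n$, acting on solutions by $\pi\mapsto g_2\pi g_1^{-1}$.

*Lawler QAP.* The cost is $\sum_{i,j}Q_{i,j,\pi(i),\pi(j)}$ for a four-dimensional array $Q$. The solutions and the group are those of the QAP.

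### 2.2. The three capacities

**Common Theorem Setting.** *The signal $X$ and the noises $N',N''$ are independent standard Gaussian vectors in $\mathbb R^{\mathcal S}$, and*
$$X'=\sqrt\rho\,X+\sqrt{1-\rho}\,N',\qquad X''=\sqrt\rho\,X+\sqrt{1-\rho}\,N''\tag{2}$$
*for a fixed $\rho\in(0,1)$. In the QAP, (2) applies to the entries of $V$, and the entries of $H$ have their own fixed correlation $\tau\in(0,1)$. We put $\bar\rho=\max(\rho,\tau)$ for the QAP and $\bar\rho=\rho$ otherwise.*

This is the additive noise model of Buhmann et al. (2018) with Gaussian weights. In their notation $\rho=\sigma^2/(\sigma^2+\tilde\sigma^2)$. Standardizing loses nothing, because a change of mean shifts all costs equally and a change of scale is absorbed by $\beta$.

Before the main results we derive a benchmark from known tools. We use Nelson's (1973) hypercontractive inequality in its entropic form (Carlen and Cordero-Erausquin, 2009; Nair, 2014; Liu et al., 2017). Let $Y',Y''$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian, with correlations in $[0,r]$. Then every random variable $W$ satisfies
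$$\frac{I(W;Y')}{1+a}+\frac{I(W;Y'')}{1+a'}\le I(W;Y',Y'')\qquad\text{whenever }a,a'>0,\ aa'\ge r^2.\tag{3}$$

Let $p$ be an algorithm with $A(p)>-\infty$. Given $(X,X',X'')$, draw a solution $U$ with probability proportional to $p(c|X')p(c|X'')$. We call $U$ the *agreed solution* of $p$, and abbreviate
$$I'=I(U;X'),\qquad I''=I(U;X''),\qquad I=I(U;X',X'').$$
If $p$ is label-blind, the law of $(U,X,X',X'')$ is $G$-invariant, and so $U$ is uniform.

With $f_c=m\,p(c|\cdot)$, the definition of $U$ gives
$$A(p)=\mathbb E\log f_U(X')+\mathbb E\log f_U(X'')-\big(\log m-\mathbb H(U|X',X'')\big).\tag{4}$$
By Jensen's inequality, (4) holds with "$\ge$" if $U$ is replaced by any other random solution.

If $p$ is balanced, each $f_c$ is a probability density with respect to $\gamma$. Nonnegativity of relative entropy then bounds the first two terms of (4) by $I'$ and $I''$. The last bracket is at least $I$. Using (3) with $a=a'=\bar\rho$, we get
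$$A(p)\le I'+I''-I\le\bar\rho\,I\le\bar\rho\log m.\tag{5}$$
The middle inequality also appears in the study of Wyner's common information (Sula and Gastpar, 2019). Appendix A supplies the matching lower bounds for the following statement.

**Theorem 1 (Benchmark).** *For all the problems above, $\mathcal I_{\rm bal}=(\bar\rho+o(1))\log m$. For Sparse MBP and Lawler QAP, also $\mathcal I_{\rm Gibbs}=(\rho+o(1))\log m$.*

The value $\rho$ is the maximum of the curve in Theorem 4 of Buhmann et al. (2018), so symmetry costs nothing in the two cases solved there. Our results concern the other two cases.

**Theorem 2.** *Consider the QAP in the Common Theorem Setting. For every $n$, every label-blind algorithm satisfies*
$$A(p)\le\rho\tau\log n!\,.$$
*The Gibbs posterior with $\beta=\sqrt{(1+\rho\tau)\log n!}\,/\,n$ has $A(p_\beta)=(\rho\tau+o(1))\log n!$.*

**Theorem 3.** *For every $\delta>0$ and $\rho\in(0,1)$ there is $\varepsilon>0$ such that, for all large $n$ and $\delta n\le d\le n/2$, the MBP satisfies*
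$$\mathcal I_{\rm blind}\le\rho\log m-\varepsilon n.$$

For the next result, define the *resampled Gibbs posterior*
$$\tilde p_\beta(c|x)=\mathbb E_\xi\,p_\beta\big(c\,\big|\,(1+\rho)x+\sqrt{1-\rho^2}\,\xi\big),\qquad \xi\sim\gamma.\tag{6}$$
This algorithm simulates a second measurement, adds it to the observed one, and draws a Gibbs sample for the sum. It is label-blind, and it is a form of bagging (Breiman, 1996).

**Theorem 4.** *For every $\delta>0$ and $\rho\in(0,1)$ there is $\varepsilon>0$ such that the following holds for the MBP, for all large $n$ and $\delta n\le d\le n/2$. Let $\beta^*$ maximize $A(p_\beta)$. Then $\tilde p_{\beta^*}$ and $p_{\beta^*}$ have the same expected cost, and*
$$A(\tilde p_{\beta^*})\ge\mathcal I_{\rm Gibbs}+\varepsilon n.$$

Since $\log m\le n\log3$ for the MBP, Theorems 1, 3 and 4 give an exact boundary.

**Corollary 5.** *For the MBP with $d=d(n)$, the following are equivalent: (a) $d=o(n)$; (b) $\mathcal I_{\rm Gibbs}\sim\mathcal I_{\rm blind}$; (c) $\mathcal I_{\rm blind}\sim\mathcal I_{\rm bal}$.*

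### 2.3. Discussion of the results

The table shows the capacities divided by $\log m$, for large $n$.

| Problem | Gibbs | Label-blind | Balanced |
|---|---|---|---|
| Sparse MBP, Lawler QAP | $\rho$ | $\rho$ | $\rho$ |
| QAP | $\rho\tau$ | $\rho\tau$ | $\max(\rho,\tau)$ |
| Dense MBP | strictly below label-blind | strictly below $\rho$ | $\rho$ |

First, the factor $\rho\tau$ is the correlation between two measurements of a QAP cost, so it might seem to be a weakness of that particular cost function. Theorem 2 shows that it limits every method of matching two unlabelled matrices. The free energy computation behind the lower bound is close to the analysis of Gaussian graph matching by Wu et al. (2022). The new part is the bound over all label-blind algorithms.

Second, dense bisection is parameter rich in the sense of Buhmann et al. (2018), since $\log m=o(d^2)$. The obstruction in Theorem 3 is that each vertex carries only a bounded amount of entropy. Near equality in (5) would require the data to determine the side of almost every vertex. It would also force the conditional laws of the edges at a vertex, for its two possible sides, to overlap.

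Third, Theorem 4 separates the two principles behind the method. Among algorithms with a given expected cost, the Gibbs posterior has the largest expected entropy. For dense bisection at the selected temperature, it does not have the largest agreement.

## 3. Proof of Theorem 2: Label-Blind Capacity of the QAP

The upper bound rests on the next lemma. Its proof chains two instances of (3), as one composes operator bounds in the classical theory of hypercontractivity (Bonami, 1970).

**Lemma 6.** *Let $\mathbf V=(V',V'')$ and $\mathbf H=(H',H'')$ be pairs of standard Gaussian vectors distributed as in (2), with correlations $\rho$ and $\tau$. For every coupling of $\mathbf V$ and $\mathbf H$,*
$$I(V';H')+I(V'';H'')\le(1+\rho\tau)\,I(\mathbf V;\mathbf H).$$

**Proof.** We may assume that the right side is finite. Apply (3) to the pair $\mathbf V$, with $W=H'$ and $(a,a')=(\rho\tau,\rho/\tau)$. Apply it also to the pair $\mathbf H$, with $W=V''$ and $(a,a')=(\tau/\rho,\rho\tau)$. This gives
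$$\frac{I(V';H')}{1+\rho\tau}+\frac{\tau}{\rho+\tau}I(V'';H')\le I(\mathbf V;H'),$$
$$\frac{\rho}{\rho+\tau}I(V'';H')+\frac{I(V'';H'')}{1+\rho\tau}\le I(V'';\mathbf H).$$
The two coefficients of $I(V'';H')$ sum to one. Adding and using the chain rule, we obtain
$$\frac{I(V';H')+I(V'';H'')}{1+\rho\tau}\le I(\mathbf V;H')+I(V'';H''|H')\le I(\mathbf V;\mathbf H).\qquad\square$$

Let $p$ be label-blind with agreed solution $U$. Renumbering the indices of $H$ fixes $\mathbf V$, preserves the joint law, and acts transitively on solutions. Hence $U$ is independent of $\mathbf V$. In the same way $U$ is independent of $\mathbf H$.

Conditionally on $U=\pi$, both pairs therefore keep their Gaussian laws, and Lemma 6 applies to their conditional coupling. Moreover, $U,\mathbf V,\mathbf H$ are pairwise independent, so the chain rule gives
$$I=I(\mathbf V;\mathbf H|U),\qquad I'=I(V';H'|U),\qquad I''=I(V'';H''|U).$$
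Averaging Lemma 6 over $\pi$ and using the first inequality of (5), we find
$$A(p)\le I'+I''-I\le\rho\tau I\le\rho\tau\log n!\,.$$

For the lower bound, define the REM free energy
$$\varphi(b)=\begin{cases}1+b^2/2,&0\le b\le\sqrt2,\\ \sqrt2\,b,&b\ge\sqrt2.\end{cases}$$
For $\theta\in(0,1)$ and $b=\sqrt{1+\theta}$ we have
$$1+\varphi\big(b\sqrt{2+2\theta}\big)-2\varphi(b)=1+2(1+\theta)-(3+\theta)=\theta.\tag{7}$$

**Lemma 7.** *For the QAP with $\beta=b\sqrt{\log m}/n$ and fixed $b>0$,*
$$\mathbb E\log\sum_\pi e^{-\beta R(\pi,X')}=(\varphi(b)+o(1))\log m,$$
$$\mathbb E\log\sum_\pi e^{-\beta(R(\pi,X')+R(\pi,X''))}=\big(\varphi(b\sqrt{2+2\rho\tau})+o(1)\big)\log m.$$

**Proof.** Write $H^1=H'$ and $H^2=H''$, and put
$$\Gamma_{kl}(\pi,\sigma)=\sum_{i,j}H^k_{\pi(i)\pi(j)}H^l_{\sigma(i)\sigma(j)},\qquad \Gamma(\pi,\sigma)=\big|\{i:\pi(i)=\sigma(i)\}\big|^2 .$$
Given $\mathbf H$, the single cost and the summed cost are centered Gaussian processes. Their covariances are $\Gamma_{11}$ and $\Gamma_{11}+\Gamma_{22}+\rho(\Gamma_{12}+\Gamma_{21})$, with expectations $\Gamma$ and $(2+2\rho\tau)\Gamma$.

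Each $\Gamma_{kl}(\pi,\sigma)$ is a quadratic form in independent standard Gaussians, with operator norm at most $1$ and Hilbert–Schmidt norm at most $n$. By the Hanson–Wright inequality (see Vershynin, 2018), it deviates from its mean by more than $u$ with probability at most $2\exp(-c_0\min(u^2/n^2,u))$, for an absolute constant $c_0>0$. A union bound gives
$$\mathbb E\max_{k,l,\pi,\sigma}|\Gamma_{kl}-\mathbb E\Gamma_{kl}|=O\big(n\sqrt{\log m}+\log m\big)=o(n^2).$$

If the covariances of two centered Gaussian processes differ entrywise by at most $\zeta$, their expected log-partition functions differ by at most $\beta^2\zeta$. This is the standard Gaussian interpolation bound (see Chatterjee, 2005). We may therefore replace both covariances by their expectations, with an error of $o(\log m)$. Finally, $\Gamma$ is the covariance of the Lawler QAP, whose free energy is $\varphi$ by Appendix A. $\square$

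By (1), Lemma 7 and (7) with $\theta=\rho\tau$, the stated Gibbs posterior has agreement $(\rho\tau+o(1))\log m$. This proves Theorem 2. $\square$

## 4. Proof of Theorem 3: The Cost of Symmetry for Dense MBP

In this section and the next, $\log m$ is of order $n$, because $2^d\le m\le3^n$. We put
$$s=\sqrt{2+2\rho},\qquad \bar X=(X'+X'')/s,$$
so that $\bar X$ is standard Gaussian.

Suppose that the theorem fails. Then, along a sequence $n\to\infty$ with $d\ge\delta n$, there are label-blind algorithms with $A(p)\ge\rho\log m-o(n)$. By (5), their agreed solutions satisfy
$$I=\log m-o(n),\qquad I'+I''=(1+\rho)\log m-o(n).\tag{8}$$
We first convert (8) into a statement about a single Gaussian instance.

**Lemma 8.** *Under (8), there is a standard Gaussian vector $Y\in\mathbb R^{\mathcal S}$ such that the law of $(U,Y)$ is $\mathbf S_n$-invariant, the laws $\nu_c$ of $Y$ given $U=c$ have smooth positive densities, and*
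$$\mathbb H(U|Y)=o(n),\qquad J(\nu_c)-2D(\nu_c)=o(n).$$

**Proof.** Since $X'$ and $X''$ are independent given the signal $X$,
$$I(U;X''|X,X')=I(U,X';X''|X)\ge I(U;X''|X).$$
Also $I=I(U;X,X',X'')$. It follows that
$$I\ge I(U;X',X)+I(U;X'',X)-I(U;X).$$
Fix $z>1$. The pairs $(X',X)$ and $(X'',X)$ have correlation $\sqrt\rho$, so (3) applies to them with $(a,a')=(\rho/z,z)$. It yields
$$I\ge\frac z{z+\rho}(I'+I'')-\frac{z-1}{z+1}\,I(U;X).$$
By (8), $\liminf I(U;X)/\log m\ge\rho(z+1)/(z+\rho)$. Letting $z\downarrow1$, we get
$$I(U;X)\ge\kappa\log m-o(n),\qquad\kappa=\frac{2\rho}{1+\rho}.\tag{9}$$

Let $\bar X_t=e^{-t}\bar X+\sqrt{1-e^{-2t}}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Define $T$ by $e^{-2T}=\kappa$. Given $(U,X',X'')$, the signal is Gaussian with mean $\sqrt\kappa\,\bar X$ and independent coordinates of variance $1-\kappa$. Thus $(U,\bar X_T)$ has the law of $(U,X)$.

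Let $D_t$ and $J_t$ be the values of $D$ and $J$ at the law of $\bar X_t$ given $U=c$. By symmetry they do not depend on $c$, and $D_t=I(U;\bar X_t)\le\log m$. For $t>0$ the density of this law is the Ornstein–Uhlenbeck smoothing of a density bounded by $m$. It is therefore smooth and positive, with bounded gradient.

De Bruijn's identity $\frac{d}{dt}D_t=-J_t$ gives
$$\frac d{dt}\big(e^{2t}D_t\big)=-e^{2t}(J_t-2D_t)\le0 .$$
Together with (9), this implies
$$\int_0^T(J_t-2D_t)\,dt\le\log m-D_T/\kappa=o(n).$$
Hence there are times $t_n>0$ with $t_n\to0$ and $J_{t_n}-2D_{t_n}=o(n)$. By monotonicity of $e^{2t}D_t$,
$$D_{t_n}\ge e^{-2t_n}D_T/\kappa\ge\log m-o(n).$$
Take $Y=\bar X_{t_n}$. $\square$

Next we show that a law with bounded entropy and small deficit cannot nearly vanish on a large set. Dolbeault et al. (2025) prove a much stronger dimension-free stability theorem. For our purpose a truncation argument suffices.

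**Lemma 9.** *For every $K>0$ there is $\varepsilon_K>0$ with the following property in every dimension. If $\nu=f\gamma$ has a smooth positive density, $D(\nu)\le K$ and $J(\nu)-2D(\nu)\le\varepsilon_K$, then $\gamma(f\ge\varepsilon_K)\ge3/4$.*

**Proof.** Let $u=\sqrt f$ and $B=\{u\ge1/2\}$. Then $\nu(B)\ge3/4$. Data processing gives $K\ge\nu(B)\log(1/\gamma(B))-\log2$, so
$$\gamma(B)\ge c_1:=e^{-4(K+\log2)/3}.$$
Put $c_2=\min(1/4,c_1)/\sqrt{2\pi}$. Choose $j_0$ with $\sum_{j=1}^{j_0}c_2^2/(j+2)>1$, and set $\varepsilon_K=4^{-j_0-1}$.

Suppose that $\gamma(f<\varepsilon_K)>1/4$. The sets $\{2^{-j-1}<u<2^{-j}\}$ are disjoint. Hence, for some $1\le j\le j_0$ and $\lambda=2^{-j}$,
$$\gamma(\lambda/2<u<\lambda)\le c_2^2/(j+2).$$
The function $w=\min(\max(u,\lambda/2),\lambda)$ equals $\lambda/2$ on a set of measure at least $1/4$, and it equals $\lambda$ on $B$. The Gaussian Cheeger inequality, a consequence of Gaussian isoperimetry, gives
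$$\int|\nabla w|\,d\gamma\ge\sqrt{2/\pi}\int|w-\operatorname{med}w|\,d\gamma\ge c_2\lambda .$$
By the Cauchy–Schwarz inequality,
$$\int_{\{u<\lambda\}}|\nabla u|^2d\gamma\ge(j+2)\lambda^2.\tag{10}$$

Now let $v=\max(u,\lambda)$. Then $\int v^2\log v^2\,d\gamma\ge D(\nu)-2j\lambda^2$ and $1\le\int v^2d\gamma\le1+\lambda^2$. The logarithmic Sobolev inequality for $v$ gives
$$2\int|\nabla v|^2d\gamma\ge\int v^2\log v^2\,d\gamma-\Big(\int v^2d\gamma\Big)\log\int v^2d\gamma\ge D(\nu)-2(j+1)\lambda^2 .$$
Combining this with (10), we obtain
$$J(\nu)=4\int|\nabla v|^2d\gamma+4\int_{\{u<\lambda\}}|\nabla u|^2d\gamma\ge2D(\nu)+4\lambda^2 .$$
Since $4\lambda^2>\varepsilon_K$, this contradicts the bound on the deficit. $\square$

We can now prove Theorem 3 by exposing the vertices one at a time. Encode $U$ as $(U_1,\dots,U_n)\in\{0,1,2\}^n$, where $0$ means that the vertex is on neither side. Let $Y_k$ be the vector of weights of $Y$ on the edges $\{j,k\}$ with $j<k$. Let $\mu_k$ be the conditional law of $Y_k$ given $(U,Y_{<k})$.

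*Step 1: each vertex carries bounded information.* The chain rule gives
$$\mathbb ED(\mu_k)=I(U;Y_k|Y_{<k}),\qquad\sum_k\mathbb ED(\mu_k)=D(\nu_c).$$
Let $\ell_c=\log(d\nu_c/d\gamma)$. The gradient of the log-density of $\mu_k$, evaluated at $Y_k$, equals $\mathbb E[\nabla_{y_k}\ell_U(Y)\,|\,U,Y_{\le k}]$. By symmetry, $\mathbb E(\partial_e\ell_U(Y))^2=J(\nu_c)/\binom n2$ for every edge $e$. Jensen's inequality therefore gives
$$\mathbb EJ(\mu_k)\le(k-1)\,J(\nu_c)\Big/\binom n2 .$$
Lemma 8 gives $J(\nu_c)\le2n\log3+o(n)$. So for large $n$,
$$\mathbb ED(\mu_k)\le3\ \text{ for all }k,\qquad\sum_k\mathbb E\big[J(\mu_k)-2D(\mu_k)\big]\le J(\nu_c)-2D(\nu_c)=o(n).\tag{11}$$
Fix $\eta\in(0,1/4)$. The deficits are nonnegative, so we can choose $k=k(n)\in[(1-2\eta)n,(1-\eta)n]$ for which the expected deficit of $\mu_k$ is $o(1)$.

*Step 2: the side of vertex $k$ is almost determined.* The law of $(U_{\le k},Y_{\le k})$ is invariant under renumbering the first $k$ vertices. The chain rule and the fact that conditioning reduces entropy give
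$$k\,\mathbb H(U_k|U_{<k},Y_{\le k})\le\mathbb H(U_{\le k}|Y_{\le k})\le\mathbb H(U|Y_{\le k})=\mathbb H(U|Y)+\sum_{j>k}\mathbb ED(\mu_j).$$
By Lemma 8 and (11), the right side is at most $6\eta n+o(n)$. Since $k\ge n/2$,
$$\mathbb H(U_k|U_{<k},Y_{\le k})\le12\eta+o(1).\tag{12}$$

*Step 3: the two sides cannot be told apart reliably.* Two solutions that agree on the first $j$ vertices differ by a permutation that fixes those vertices. Thus, for every $j$, the law of $Y_{\le j}$ given $U$ depends only on $U_{\le j}$.

Write $P=(U_{<k},Y_{<k})$. Taking $j=k$ shows that $\mu_k$ depends only on $P$ and $U_k$. Denote it by $\mu^a$ when $U_k=a$. Taking $j=k-1$ shows that $\pi_a=\mathbb P(U_k=a|P)$ is the fraction of the last $n-k+1$ vertices with label $a$. Since $U$ is uniform, $\pi_1,\pi_2\ge\delta/2$ with probability $1-o(1)$.

By (11) and Markov's inequality, $\sum_a\pi_aD(\mu^a)\le12$ with probability at least $3/4$. Put $K=24/\delta$. For large $n$, with probability at least $1/2$, both $a=1$ and $a=2$ then satisfy
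$$\pi_a\ge\delta/2,\qquad D(\mu^a)\le K,\qquad J(\mu^a)-2D(\mu^a)\le\varepsilon_K .$$
On this event, Lemma 9 gives a set of Gaussian measure at least $1/2$ on which both densities are at least $\varepsilon_K$. Every rule that guesses $U_k$ from $(P,Y_k)$ therefore errs with probability at least $\frac12\cdot\frac\delta2\cdot\frac{\varepsilon_K}2$.

Conditional entropy is at least the smallest error probability. With (12), this gives $\delta\varepsilon_K/8\le12\eta$. The constant $K$ does not depend on $\eta$, so a small enough $\eta$ yields a contradiction. This proves Theorem 3. $\square$

## 5. Proof of Theorem 4: Improving on Gibbs Posteriors for Dense MBP

Let $t_c\in\mathbb R^{\mathcal S}$ be minus the indicator vector of the edges cut by $c$, so that $p_\beta(c|x)\propto e^{\beta\langle t_c,x\rangle}$. Put
$$\Psi(\beta)=\mathbb E\log\Big(\frac1m\sum_ce^{\beta\langle t_c,X\rangle}\Big),\qquad\text{so that}\qquad A(p_\beta)=\Psi(s\beta)-2\Psi(\beta).\tag{13}$$
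Implied constants in this section depend only on $\delta$ and $\rho$. We begin by locating the best temperature.

**Lemma 10.** *For large $n$ the supremum of $A(p_\beta)$ is attained, and every maximizer satisfies $\beta^*=\Theta(n^{-1/2})$.*

**Proof.** Let $M=\mathbb E\max_c\langle t_c,X\rangle$. Then
$$\beta M-\log m\le\Psi(\beta)\le\min(\beta M,\ \beta^2d^2/2).\tag{14}$$
Fix $d$ disjoint pairs of vertices, and consider the $2^d$ solutions that split every pair. Two of them that differ on $\ell$ pairs satisfy $|t_c-t_{c'}|^2=4\ell(d-\ell)$. A random choice yields $e^{\Omega(d)}$ of them with all mutual values of $\ell$ in $[d/4,3d/4]$. Sudakov's minoration (see Vershynin, 2018) now gives $M=\Omega(n^{3/2})$.

By (13) and (14), $A(p_\beta)\le2\log m-(2-s)\beta M$. Since $s<2$ and $A(p_0)=0$, the supremum is attained and $\beta^*=O(n^{-1/2})$.

For the other direction, (13) gives $\Psi(\beta)\le2\Psi(\beta/s)+\mathcal I_{\rm Gibbs}$ for all $\beta$. Iterate this $k$ times, starting from $\beta_0=2\log m/M$. By (14),
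$$\log m\le\Psi(\beta_0)\le(1+\rho)^{-k}\beta_0^2d^2/2+2^k\mathcal I_{\rm Gibbs}.$$
As $\beta_0^2d^2=O(n)$, a large constant $k$ gives $\mathcal I_{\rm Gibbs}=\Omega(n)$. On the other hand $\Psi\ge0$, so $\mathcal I_{\rm Gibbs}\le(s\beta^*d)^2/2$. Hence $\beta^*=\Omega(n^{-1/2})$. $\square$

From now on $\beta=\beta^*$. The agreed solution $U$ of $p_\beta$ has conditional law $p_\beta(\cdot|X'+X'')=p_{s\beta}(\cdot|\bar X)$. Therefore (6) is the law of $U$ given $X'=x$, and also its law given $X''=x$. Furthermore,
$$X'=r\bar X+\bar r\,\xi,\qquad r=\frac s2=\sqrt{\frac{1+\rho}2},\qquad\bar r=\sqrt{\frac{1-\rho}2},\tag{15}$$
where $\xi$ is standard Gaussian and independent of $(U,\bar X)$.

The expected cost of $p_\beta$ is $-\Psi'(\beta)$. By (15), that of $\tilde p_\beta$ is $-\mathbb E\langle t_U,X'\rangle=-r\Psi'(s\beta)$. These are equal, because the derivative of (13) vanishes at $\beta^*$. It remains to compare the agreements.

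Fix a solution $c$. Let $\nu_\beta$ and $\tilde\nu$ be the probability measures with densities $m\,p_\beta(c|\cdot)$ and $m\,\tilde p_\beta(c|\cdot)$ with respect to $\gamma$. Given $U=c$, the vector $\bar X$ has law $\nu_{s\beta}$ and $X'$ has law $\tilde\nu$. The next lemma is one step of alternating maximization, in the manner of Blahut (1972).

**Lemma 11.** $A(\tilde p_\beta)\ge A(p_\beta)+2D(\tilde\nu\|\nu_\beta)$.

**Proof.** Apply (4) to $p_\beta$ as an equality, and to $\tilde p_\beta$, with the same $U$, as an inequality. Subtracting gives
$$A(\tilde p_\beta)-A(p_\beta)\ge\mathbb E\log\frac{\tilde p_\beta(U|X')}{p_\beta(U|X')}+\mathbb E\log\frac{\tilde p_\beta(U|X'')}{p_\beta(U|X'')}.$$
By symmetry, each term on the right equals $D(\tilde\nu\|\nu_\beta)$. $\square$

We distinguish $\tilde\nu$ from $\nu_\beta$ through the cost of exchanging two vertices. Match the two sides of $c$ into $d$ pairs, and let $g_j$ be the transposition of the $j$th pair. Define
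$$e_j=\frac{t_c-t_{g_jc}}{2\sqrt{d-1}}.$$
The numerator is supported on the $4(d-1)$ edges between pair $j$ and the other pairs. There it equals $-1$ on the edges cut by $c$ and $+1$ on the rest. Hence $|e_j|=1$ and $\langle e_j,e_l\rangle=1/(d-1)$ for $j\ne l$. The Gram matrix has largest eigenvalue $2$, so
$$\sum_{j=1}^d\langle e_j,x\rangle^2\le2|x|^2\qquad\text{for all }x.\tag{16}$$

**Lemma 12.** *For any $\beta>0$ and any $j$, let $b=\beta\sqrt{d-1}$ and $\Lambda_\beta(u)=\log\int e^{u\langle e_j,x\rangle}\,d\nu_\beta(x)$. Then, for all real $u$,*
$$\Lambda_\beta(u)=\Lambda_\beta(-u-2b),\qquad|\Lambda_\beta(u)-u^2/2|\le2b|u|.$$

**Proof.** Write $g=g_j$, $e=e_j$ and $f=m\,p_\beta(c|\cdot)$. We have $ge=-e$ and
$$f(gx)=m\,p_\beta(gc|x)=e^{-2b\langle e,x\rangle}f(x).$$
The substitution $x\mapsto gx$ proves the first claim.

For any solution $c'$, the number $|t_{c'}-t_{gc'}|^2$ is $0$, $2d$ or $4(d-1)$. For $d\ge2$ it follows that
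$$|\langle e,t_{c'}\rangle|=\tfrac12|\langle e,t_{c'}-t_{gc'}\rangle|\le\sqrt{d-1}.$$
Since $\nabla\log f(x)=\beta\big(t_c-\sum_{c'}p_\beta(c'|x)\,t_{c'}\big)$, we get $|\langle e,\nabla\log f\rangle|\le2b$. The second claim now follows from the identity $e^{\Lambda_\beta(u)}=e^{u^2/2}\int f(x+ue)\,d\gamma(x)$. $\square$

Suppose that Theorem 4 fails. By Lemma 11, $D(\tilde\nu\|\nu_\beta)=o(n)$ along some sequence. By Lemma 10, we may assume that $\beta\sqrt{d-1}\to b\in(0,\infty)$.

The density of $\nu_\beta$ with respect to $\gamma$ is log-concave. Such a measure satisfies Talagrand's transportation inequality (Otto and Villani, 2000): there is a coupling of $Y\sim\nu_\beta$ and $\tilde Y\sim\tilde\nu$ with
$$\mathbb E|Y-\tilde Y|^2\le2D(\tilde\nu\|\nu_\beta)=o(n).$$
By (16), some $j$ satisfies $\mathbb E\langle e_j,Y-\tilde Y\rangle^2=o(1)$.

By (15), the logarithmic moment generating function of $\langle e_j,\tilde Y\rangle$ is $\Lambda_{s\beta}(ru)+\bar r^2u^2/2$. Lemma 12 bounds every exponential moment of both projections uniformly in $n$. Hence, for each fixed $u$,
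$$\Lambda_\beta(u)-\Lambda_{s\beta}(ru)-\bar r^2u^2/2\to0 .$$
These functions are convex and locally uniformly bounded. Along a subsequence, $\Lambda_{s\beta}(ru)$ therefore converges to a function $L(u)$, and $\Lambda_\beta(u)$ converges to $L(u)+\bar r^2u^2/2$.

Lemma 12 at $s\beta$, together with $s/r=2$, gives
$$L(u)=L(-u-4b),\qquad L(u)=r^2u^2/2+O(|u|).\tag{17}$$
Lemma 12 at $\beta$ gives a second reflection,
$$L(u)+\bar r^2u^2/2=L(-u-2b)+\bar r^2(u+2b)^2/2 .$$
By (17), $L(-u-2b)=L(u-2b)$. Combining the two reflections, we get
$$L(u)-L(u-2b)=2b\,\bar r^2(u+b).$$
Summing over $u=2b,4b,\dots,2bk$ yields $L(2bk)=\bar r^2(2bk)^2/2+O(k)$. As $k\to\infty$, comparison with (17) forces $r^2=\bar r^2$. But $r^2-\bar r^2=\rho>0$. This contradiction proves Theorem 4. $\square$

## 6. Remarks and Future Work

For dense bisection we have separated the three capacities, but we have not computed $\mathcal I_{\rm blind}$, and our proofs give no useful numerical value for either gap. The step from $p_\beta$ to $\tilde p_\beta$ can be repeated: replace an algorithm by the law of its agreed solution given one instance. By the proof of Lemma 11, this never lowers the agreement. We do not know whether the iteration approaches $\mathcal I_{\rm blind}$.

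We assumed Gaussian weights throughout. The upper bound of Theorem 2 uses only symmetry and (3). It therefore holds unchanged for uniform $\pm1$ entries with independent sign flips, by the inequality of Bonami (1970). The proofs of Theorems 3 and 4 depend on the Gaussian law more heavily.

Finally, none of our results addresses running time. It is open whether a polynomial-time label-blind algorithm attains $\rho\tau\log n!$ for the QAP.

## Appendix A. Free Energies and the Lower Bounds in Theorem 1

We include a short proof of the REM asymptotics used above. For Sparse MBP and Lawler QAP they are Gaussian versions of Theorems 2 and 3 of Buhmann et al. (2018), here for all $d=o(n)$. The comparison with $2q/(1+q)$ below appears in Niles-Weed and Zadik (2020), and combining a second moment bound with concentration goes back to Frieze (1990).

**Lemma 13.** *Let $v_1,\dots,v_m$ be unit vectors, with $m\to\infty$. Suppose that, for each fixed $q\in(0,1]$, at most $m^{2-\sqrt q+o(1)}$ ordered pairs have inner product at least $q$. Then, for fixed $b>0$ and standard Gaussian $X$, the sum $Z=\sum_c\exp(b\sqrt{\log m}\,\langle v_c,X\rangle)$ satisfies $\mathbb E\log Z=(\varphi(b)+o(1))\log m$.*

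**Proof.** Jensen's inequality gives the upper bound for $b\le\sqrt2$. It extends to larger $b$ because $b^{-1}\log Z$ is nonincreasing in $b$.

For the lower bound, fix $a\in(0,\sqrt2)$. Let $N_a$ count the indices with $\langle v_c,X\rangle\ge a\sqrt{\log m}$, so that $\mathbb EN_a=m^{1-a^2/2+o(1)}$. Two indices with inner product at most $q$ are both counted with probability at most $m^{-a^2/(1+q)}$.

Divide $[0,1]$ into $k$ equal intervals, and group the pairs by inner product, placing negative values in the first group. Since $2q/(1+q)\le\sqrt q$, each group contributes at most $m^{2/k+o(1)}$ to $\mathbb EN_a^2/(\mathbb EN_a)^2$. As $k$ is arbitrary, this ratio is $m^{o(1)}$.

By the Paley–Zygmund inequality, $N_a\ge\mathbb EN_a/2$ with probability at least $m^{-o(1)}$. On this event,
$$\log Z\ge(1-a^2/2+ab-o(1))\log m .$$
The function $\log Z$ is $b\sqrt{\log m}$-Lipschitz in $X$. So it exceeds its mean by $\epsilon\log m$ with probability at most $m^{-\epsilon^2/(2b^2)}$. The displayed bound therefore holds for $\mathbb E\log Z$ as well. Let $a\to\min(b,\sqrt2)$. $\square$

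By (7) with $\theta=\rho$, a family as in Lemma 13 has a Gibbs posterior with agreement $(\rho+o(1))\log m$. We apply this three times.

*Lawler QAP.* The normalized cost vectors of two permutations that agree at $k$ points have inner product $(k/n)^2$. At most $n!/k!$ permutations agree with a given one at $k$ or more points. For $k=\lceil\sqrt q\,n\rceil$, this is $m^{1-\sqrt q+o(1)}$.

*Sparse MBP.* Here $\log m\sim2d\log(n/d)$. Two solutions with $k$ common vertices share at most $k^2/4$ cut edges, so an inner product of at least $q$ requires $k\ge2d\sqrt q$. For a uniformly random pair, this has probability at most $4^d(2d/n)^{2d\sqrt q}=m^{-\sqrt q+o(1)}$.

*Balanced algorithms.* In each problem, the number $\ell$ of coordinates with correlation $\bar\rho$ satisfies $\ell/\log m\to\infty$. Let $m'\in(m/2,m]$ be a power of two. With high probability, a random binary linear code with $m'$ words of length $\ell$ gives unit vectors in $\{\pm\ell^{-1/2}\}^\ell$ with pairwise inner products $o(1)$.

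The Gibbs posterior of these vectors is balanced on the code, because sign changes by codewords preserve $\gamma$ and act transitively on the code. Identify the words with $m'$ of the solutions, multiply their probabilities by $m'/m$, and give every other solution probability $1/m$. This algorithm is balanced on $\mathcal C$, and its agreement is at least $(\bar\rho+o(1))\log m$. Together with (5), this proves Theorem 1. $\square$

## References

Bakry, D., Gentil, I., Ledoux, M., 2014. Analysis and Geometry of Markov Diffusion Operators. Springer.

Blahut, R. E., 1972. Computation of channel capacity and rate-distortion functions. IEEE Transactions on Information Theory 18.

Bogdanov, A., Mossel, E., 2011. On extracting common random bits from correlated sources. IEEE Transactions on Information Theory 57.

Bonami, A., 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Annales de l'Institut Fourier 20.

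Breiman, L., 1996. Bagging predictors. Machine Learning 24.

Buhmann, J. M., 2010. Information theoretic model validation for clustering. In: International Symposium on Information Theory (ISIT).

Buhmann, J. M., Dumazert, J., Gronskiy, A., Szpankowski, W., 2018. Posterior agreement for large parameter-rich optimization problems. Theoretical Computer Science 745.

Carlen, E. A., Cordero-Erausquin, D., 2009. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. Geometric and Functional Analysis 19.

Carvalho, J. B. S., Jiménez Rodríguez, V., Torcinovich, A., Cinà, A. E., Cotrini, C., Schönherr, L., Buhmann, J. M., 2025. Rethinking robustness in machine learning: A posterior agreement approach. arXiv:2503.16271.

Chatterjee, S., 2005. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Derrida, B., 1981. Random-energy model: An exactly solvable model of disordered systems. Physical Review B 24.

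Dolbeault, J., Esteban, M. J., Figalli, A., Frank, R. L., Loss, M., 2025. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. Cambridge Journal of Mathematics 13.

Frieze, A. M., 1990. On the independence number of random graphs. Discrete Mathematics 81.

Gronskiy, A., Buhmann, J. M., 2014. How informative are minimum spanning tree algorithms? In: International Symposium on Information Theory (ISIT).

Guruswami, V., Radhakrishnan, J., 2016. Tight bounds for communication-assisted agreement distillation. In: Conference on Computational Complexity (CCC).

Liu, J., Courtade, T. A., Cuff, P., Verdú, S., 2017. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260.

Nair, C., 2014. Equivalent formulations of hypercontractivity using information measures. In: International Zurich Seminar on Communications.

Nelson, E., 1973. The free Markoff field. Journal of Functional Analysis 12.

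Niles-Weed, J., Zadik, I., 2020. The all-or-nothing phenomenon in sparse tensor PCA. In: Advances in Neural Information Processing Systems 33.

Otto, F., Villani, C., 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. Journal of Functional Analysis 173.

Sula, E., Gastpar, M., 2019. On Wyner's common information in the Gaussian case. arXiv:1912.07083.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wu, Y., Xu, J., Yu, S. H., 2022. Settling the sharp reconstruction thresholds of random graph matching. IEEE Transactions on Information Theory 68.
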